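# A Short Proof of the Blocking Conductance Theorem

Claude

*Autonomous unpublished manuscript*

Kannan, Lovász and Montenegro bounded the mixing time of a reversible Markov chain by the integral of a 'mixweight function'. We prove their theorem in a few lines, by slicing the density of the averaged walk into its level sets. The hypotheses are unchanged and the bound is halved. The same calculation gives their versions for a warm start and for an arbitrary start, the latter without its logarithmic factor.

We also simplify their application to convex bodies, replacing localization and the logarithmic Cheeger inequality by a direct use of the Prékopa–Leindler inequality. In a convex body of diameter $D$ in $\mathbb R^n$, the ball walk with any step size $\delta\le D$ is shown to mix from every starting point in $O(nD^2/\delta^2+n\ln n)$ proper steps.

## 1. Introduction

To sample from a distribution $\pi$ by running a Markov chain, one needs to know when to stop. Let $\sigma^i$ be the distribution after $i$ steps. If we stop at a uniformly random time below $m$, the output has distribution

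$$\rho^m=\frac1m(\sigma^0+\dots+\sigma^{m-1}),$$

and the problem is to bound $d(\rho^m,\pi)=\sup_B(\rho^m(B)-\pi(B))$.

Jerrum and Sinclair [8] bounded the mixing time in terms of the worst cut in the state space. Lovász and Kannan [12] improved this by treating sets of different sizes separately. Kannan, Lovász and Montenegro [9] went further, and measured the flow that remains when a layer of states next to a cut is blocked. Their main result is the following; mixweight functions are defined in Section 3.

**Theorem 1.1. (Kannan, Lovász and Montenegro [9, Theorem 3.1])** *For a reversible, atom-free chain, a starting distribution absolutely continuous with respect to $\pi$, and a mixweight function $h$,*

$$d(\rho^m,\pi)\le\frac1m\int_0^1h(y)\,dy.$$

Their proof sorts the states by the density of $\rho^m$ and counts the crossings of each cut in both directions. Four partial integrations turn these two counts, and two expressions for the distance, into Stieltjes integrals. The argument ends with a case distinction according to where the density passes through 1.

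We observe instead that $\rho^m$ is a superposition of restrictions of $\pi$ to level sets. For one such restriction, the two sides of the mixweight condition measure its distance from equilibrium and its change in a single step. Since $\rho^m$ changes by at most $1/m$ in a step, integrating over the levels proves the theorem. No crossing count, partial integration or threshold case distinction is needed, and a factor of 2 is gained. The whole proof is in Section 5.1.

Both ingredients have a history. The flow identity that we arrive at is equivalent to [9, Lemma 5.1], and we weight it by $h$ just as is done there. Identities of this kind go back to [12], and were used for finite chains by Fountoulakis and Reed [5] and by Addario-Berry and Roberts [1]. Writing a distribution as a mixture of restrictions of $\pi$ is basic to the duality of Diaconis and Fill [4] and to the evolving sets of Morris and Peres [15]; see especially Montenegro [14, Lemma 2.2.1 and Remark 2.2.3]. There the sets evolve at random, whereas we decompose a single distribution once. For finite chains, the bounds of [14] sharpen those of blocking conductance when small sets are not bottlenecks. We know of no earlier proof of Theorem 1.1 in full generality other than the original one.

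The principal application in [9] concerns sampling from a convex body.

**Theorem 1.2. (Kannan, Lovász and Montenegro [9, Section 4.3])** *In a convex body in $\mathbb R^n$ with diameter at most $D$, containing the unit ball, the ball walk with step size $\delta<D/100$ mixes from every starting point in $O(nD^2/\delta^2+n^2\ln(D/\delta))$ proper steps.*

The geometric part of their proof uses the Localization Lemma, two one-dimensional isoperimetric inequalities, and a reduction from general partitions of a segment to partitions into three intervals. We replace these by Lemma 6.2, which applies the Prékopa–Leindler inequality to a function built from the transition probabilities. It is modelled on Bobkov's derivation [2] of isoperimetric inequalities from log-concavity. Our argument also reduces the second term in Theorem 1.2 to $n\ln n$, so the bound is $O^*(nD^2/\delta^2)$ for all step sizes. The logarithmic Cheeger inequality of [9] and the explicit conductance estimate of its Theorem 4.6 are bypassed, and we do not reprove them. For isotropic bodies, Lee and Vempala [11] have a stronger mixing bound, proved by stochastic localization.

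Section 2 fixes notation. Sections 3 and 4 state the results for general chains and for convex bodies, and Sections 5 and 6 prove them. No result of [9] is assumed.

## 2. Continuous state Markov chains

We use the setting of [9]. The state space is a measurable space $K$, and $P_u$ is the distribution of one step from $u$. One step takes a measure $\mu$ to $P\mu(B)=\int P_u(B)\,d\mu(u)$. We assume that $\pi$ is an atom-free stationary distribution. All sets and functions are measurable, and $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

The *ergodic flow* from $X$ to $Y$ is

$$Q(X,Y)=\int_XP_u(Y)\,d\pi(u).$$

Thus $Q(X,K)=Q(K,X)=\pi(X)$, and changing $X$ or $Y$ by a $\pi$-null set does not affect $Q(X,Y)$. The chain is assumed to be *reversible*: $Q(X,Y)=Q(Y,X)$.

### 2.1. Expansion measures

The *conductance function* and the *local spread* are

$$\Psi(x)=\inf_{\pi(A)=x}Q(A,K\setminus A),\qquad \xi(a)=\inf_{\pi(A)=a}\ \inf_{u\in A}P_u(K\setminus A).$$

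The flow across a partly blocked cut is measured by

$$\Psi(y,K\setminus A)=\inf\{Q(C,K\setminus A):\ C\subseteq A,\ \pi(C)=y\}$$

when $y\le\pi(A)$, and by $\Psi(y,K\setminus A)=\Psi(1-y,A)$ when $y>\pi(A)$.

## 3. General mixing results

Fix a starting distribution $\sigma^0$ and an integer $m\ge1$. Let $\varphi$ be the density, with respect to $\pi$, of the absolutely continuous part of $\rho^m$. By stationarity, if $\sigma^0$ is absolutely continuous then so is $\rho^m$.

An *ordering* is an increasing family of sets $(S_y)_{0\le y\le1}$ with $\pi(S_y)=y$, such that every set $\{\varphi\le t\}$ agrees with some $S_y$ up to a null set. Orderings always exist. Take $S_0=\emptyset$ and $S_1=K$. For $0<y<1$, choose the least $t$ with $\pi(\varphi\le t)\ge y$, and add to $\{\varphi<t\}$ a subset of $\{\varphi=t\}$ of the missing measure. As $\pi$ has no atoms, the subsets used for the same $t$ can be chosen nested.

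Fix any ordering, and put

$$U_y=K\setminus S_y,\qquad q(x,y)=Q\big(S_{\min(x,y)},\,U_{\max(x,y)}\big).$$

The function $q$ is 1-Lipschitz in each variable. The sorting map $f$ of [9] gives the ordering $S_y=f^{-1}([0,y])$, and then $q$ is the function defined there.

### 3.1. Bounds in terms of a mixweight function

A function $h:[0,1]\to\mathbb R_+$ is a *mixweight function* if

$$\int_0^1h(y)q(x,y)\,dy\ge2x(1-x)\qquad(0<x<1).$$

The inequality is automatic for $x=0$ and $x=1$. The next four statements are numbered like their counterparts in [9].

**Theorem 3.1.** *If $\sigma^0$ is absolutely continuous with respect to $\pi$ and $h$ is a mixweight function, then*

$$d(\rho^m,\pi)\le\frac1{2m}\int_0^1h(y)\,dy.$$

For $0\le c\le1/2$ we also consider the truncated condition

$$\int_c^{1-c}h(y)q(x,y)\,dy\ge2x(1-x), \tag{3.1}$$

and a version that does not refer to the ordering:

$$\int_c^{1-c}h(y)\Psi(y,K\setminus A)\,dy\ge2\pi(A)(1-\pi(A)). \tag{3.2}$$

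**Proposition 3.2.** *Let $0\le x\le 1$. If $h(y)=h(1-y)$ and (3.2) holds for all $A$ with $\pi(A)=\min(x,1-x)$, then (3.1) holds at $x$.*

**Theorem 3.3.** *If $\sigma^0\le M\pi$ and $h\ge0$ satisfies (3.1) for $c\le x\le1-c$, then*

$$d(\rho^m,\pi)\le cM+\frac1{2m}\int_c^{1-c}h(y)\,dy.$$

**Theorem 3.4.** *Let $c\le a<1$ and $\xi(a)>0$. Suppose that $h(y)=h(1-y)\ge0$, and that (3.2) holds whenever $a\le\pi(A)\le1/2$. Then, for every starting distribution,*

$$d(\rho^m,\pi)\le\frac2{m\xi(a)}+\frac1m\int_c^{1/2}h(y)\,dy.$$

The bounds in Theorems 3.1 and 3.3 are half of those in [9]. In Theorem 3.4 the coefficients $2$ and $1$ replace $8\ln m$ (for $m>1$) and $4$.

### 3.2. An explicit conductance bound

For the geometric application we use a variant of the weight function [9, (3.5)].

**Corollary 3.5.** *Let $0<a\le1/2$ and $\xi(a)>0$. Suppose that $h(y)\ge8x/\Psi(x)^2$ whenever $a\le x\le1/2$ and $x/2\le y\le x$. Then, for every starting distribution,*

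$$d(\rho^m,\pi)\le\frac2{m\xi(a)}+\frac1m\int_{a/2}^{1/2}h(y)\,dy.$$

## 4. Random walks in convex bodies

Let $K\subset\mathbb R^n$ be a convex body with diameter at most $D$, and let $0<\delta\le D$. For $u\in K$, put

$$K_u=\{v\in K:|v-u|\le\delta\},\qquad\ell(u)=\operatorname{vol}(K_u),\qquad E=\int_K\ell(u)\,du.$$

A *proper step* of the ball walk moves from $u$ to a uniform point of $K_u$. Let $\pi$ have density $\ell/E$. Then $E\,Q(X,Y)$ is the volume of $\{(u,v)\in X\times Y:|u-v|\le\delta\}$, so the walk is reversible with stationary distribution $\pi$. Set

$$R=\frac{nD^2}{\delta^2}+n\ln n.$$

To apply Corollary 3.5 we need two estimates. The first, with essentially the same proof, is [9, Theorem 4.5].

**Theorem 4.1.** *For $a=\frac12(\delta/D)^{2n}$ we have $\xi(a)\ge1/2$.*

**Theorem 4.2.** *For $0<x\le1/2$,*

$$\frac{x^2}{\Psi(x)^2}\lesssim\frac R{\ln^2(1/x)}+\frac n{\ln(1/x)}+1.$$

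Together they give the following strengthening of Theorem 1.2.

**Theorem 4.3.** *For every starting distribution and every $m\ge1$, the walk with proper steps satisfies $d(\rho^m,\pi)\lesssim R/m$.*

In particular, for some $m\lesssim R$, the outputs from any two starting points are within distance $1/2$ of each other. Repeating the procedure $k$ times therefore gives distance at most $2^{-k}$ from $\pi$, so $O(R\ln(1/\varepsilon))$ proper steps suffice for distance $\varepsilon\le1/2$.

## 5. Proofs I: Markov chains

### 5.1. Proof of Theorem 3.1

Write $\rho=\rho^m$ and $x(t)=\pi(\varphi\le t)$, so that $\{\varphi>t\}=U_{x(t)}$ up to a null set. Since $\varphi=\int_0^\infty\mathbf 1_{\{\varphi>t\}}\,dt$, every set $B$ satisfies

$$\rho(B)=\int_0^\infty\pi(U_{x(t)}\cap B)\,dt,\qquad P\rho(B)=\int_0^\infty Q(U_{x(t)},B)\,dt.$$

For a single set $U_x$ we have

$$\pi(U_x\cap B)-\pi(U_x)\pi(B)\le x\,\pi(U_x\cap B)\le x(1-x)$$

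and

$$\pi(U_x\cap U_y)-Q(U_x,U_y)=q(x,y).$$

Indeed, the last left-hand side equals $Q(S_x,U_y)$ if $x\le y$, and $Q(U_x,S_y)$ if $x\ge y$.

Put $x=x(t)$ in these two relations and integrate over $t$. As $\int_0^\infty\pi(U_{x(t)})\,dt=\rho(K)=1$, the first gives

$$d(\rho,\pi)\le\int_0^\infty x(t)(1-x(t))\,dt. \tag{5.1}$$

The second gives, for every $y$,

$$\int_0^\infty q(x(t),y)\,dt=\rho(U_y)-P\rho(U_y)=\frac{\sigma^0(U_y)-\sigma^m(U_y)}m\le\frac1m. \tag{5.2}$$

Hence, by the mixweight condition and Tonelli's theorem,

$$2\,d(\rho,\pi)\le\int_0^\infty\!\!\int_0^1h(y)\,q(x(t),y)\,dy\,dt\le\frac1m\int_0^1h(y)\,dy.\qquad\square$$

### 5.2. Proof of Proposition 3.2

If $y<x$, then $q(x,y)=Q(S_y,U_x)\ge\Psi(y,U_x)$. If $y>x$, then $q(x,y)=Q(U_y,S_x)\ge\Psi(1-y,S_x)$. By definition $\Psi(y,U_x)=\Psi(1-y,S_x)$ for $y\ne x$, so both lower bounds hold for all such $y$. If $x\le1/2$, apply (3.2) to $A=S_x$. Otherwise apply it to $A=U_x$ and use the symmetry of $h$. $\square$

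### 5.3. Proof of Theorem 3.3

Stationarity gives $\rho\le M\pi$, so $x(t)=1$ for $t\ge M$. Outside $[c,1-c]$ we have $x(1-x)\le c$. Thus, for all $x\in[0,1]$,

$$x(1-x)\le c+\frac12\int_c^{1-c}h(y)q(x,y)\,dy.$$

Put $x=x(t)$, integrate over $0\le t\le M$, and use (5.1) and (5.2). $\square$

### 5.4. Proof of Theorem 3.4

Write $\xi=\xi(a)$. Both $S_a$ and $U_{1-a}$ have measure $a$. Therefore $q(x,a)\ge\xi x$ for $x<a$, and $q(x,1-a)\ge\xi(1-x)$ for $x>1-a$. Proposition 3.2 covers the remaining values of $x$, so for all $x\in[0,1]$,

$$x(1-x)\le\frac{q(x,a)+q(x,1-a)}\xi+\frac12\int_c^{1-c}h(y)q(x,y)\,dy. \tag{5.3}$$

Now $\rho=\varphi\pi+\nu$, where $\nu$ is carried by a $\pi$-null set. Remove this set from every $S_y$. This leaves $q$ unchanged, and makes $\nu(U_y)=\nu(K)$ for all $y$. We apply the calculation of Section 5.1 to $\varphi\pi$ and add the contributions of $\nu$, which are

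$$\nu(B)-\nu(K)\pi(B)\le\nu(K),\qquad \nu(U_y)-P\nu(U_y)=\int P_u(S_y)\,d\nu(u).$$

In place of (5.1) and (5.2) we get

$$d(\rho,\pi)\le\nu(K)+\int_0^\infty x(t)(1-x(t))\,dt,$$

$$\int_0^\infty q(x(t),y)\,dt\le\frac1m-\int P_u(S_y)\,d\nu(u).$$

The last integral is nonnegative, and for $y=1-a$ it is at least $\xi\nu(K)$. Integrating (5.3) along $x=x(t)$ thus gives

$$d(\rho,\pi)\le\nu(K)+\frac1\xi\Big(\frac2m-\xi\nu(K)\Big)+\frac1{2m}\int_c^{1-c}h(y)\,dy.$$

The terms in $\nu(K)$ cancel, and the symmetry of $h$ finishes the proof. $\square$

### 5.5. Proof of Corollary 3.5

Extend $h$ by symmetry and take $c=a/2$. Let $\pi(A)=x\in[a,1/2]$. A set of measure $x-y$ carries flow at most $x-y$, so $\Psi(y,K\setminus A)\ge\Psi(x)-(x-y)$ for $y\le x$. This is at least $\Psi(x)/2$ on the interval $[x-\Psi(x)/2,\,x]$, which lies in $[x/2,x]$. The integral in (3.2) is therefore at least $(\Psi(x)/2)^2\cdot8x/\Psi(x)^2=2x$, and Theorem 3.4 applies. $\square$

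## 6. Proofs II: geometry

### 6.1. Lemmas

The one result we quote is the Prékopa–Leindler inequality (see [7]). *If $0<t<1$ and $F,G,H:\mathbb R^n\to\mathbb R_+$ are integrable functions with $H((1-t)u+tz)\ge F(u)^{1-t}G(z)^t$ for all $u,z$, then*

$$\int H\ge\Big(\int F\Big)^{1-t}\Big(\int G\Big)^t. \tag{6.1}$$

For indicator functions it says that $(1-t)X+tY\subseteq W$ implies $\operatorname{vol}(W)\ge\operatorname{vol}(X)^{1-t}\operatorname{vol}(Y)^t$. Since $(1-t)K_u+tK_z\subseteq K_{(1-t)u+tz}$, the function $\ell$, extended by zero outside $K$, is log-concave.

Our first lemma is a version of Lemma 3.5 of Kannan, Lovász and Simonovits [10], and the proof follows their midpoint argument.

**Lemma 6.1.** *If $u,v\in K$ and $|u-v|\le\delta/\sqrt{2n}$, then $\operatorname{vol}(K_u\cap K_v)\ge\frac13\min\{\ell(u),\ell(v)\}$.*

**Proof.** Put $\varepsilon=1/(2n)$, and choose the origin so that $v=-u$. Then $0\in K$ and $4|u|^2\le\varepsilon\delta^2$. Take a point of $K_u\setminus K_v$ and a point of $K_v\setminus K_u$, and write them as $w+r$ and $w-r$.

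The first is nearer to $u$ and the second to $-u$, so $|\langle w,u\rangle|\le\langle r,u\rangle$. Averaging the inequalities $|w\pm(r-u)|^2\le\delta^2$ gives $|w|^2+|r-u|^2\le\delta^2$. Hence

$$|w\pm u|^2\le\delta^2-|r-u|^2+2\langle r,u\rangle+|u|^2=\delta^2+4|u|^2-|r-2u|^2\le(1+\varepsilon)\delta^2.$$

By convexity,

$$|(1-\varepsilon)w\pm u|^2\le(1-\varepsilon)|w\pm u|^2+\varepsilon|u|^2\le\delta^2,$$

so $(1-\varepsilon)w\in K_u\cap K_v$. Writing $V=\operatorname{vol}(K_u\cap K_v)$, we obtain from (6.1) that

$$V\ge(1-\varepsilon)^n\sqrt{(\ell(u)-V)(\ell(v)-V)}\ge\tfrac12\big(\min\{\ell(u),\ell(v)\}-V\big).\qquad\square$$

The next lemma takes the place of localization. As usual in conductance arguments (see [13]), we begin by discarding the points that are likely to cross the cut.

**Lemma 6.2.** *Let $0<t\le\delta/(D\sqrt{2n})$. Let $T\subseteq K$ satisfy $(\ell(z)/\ell(u))^t\le2$ for all $u,z\in T$, and put $\eta=\pi(K\setminus T)$. Then, for $0<x<1$,*

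$$36\,\Psi(x)\ge x(1-x^t)-2\eta.$$

**Proof.** Let $\pi(S)=x$, and write $Q=Q(S,K\setminus S)$. By Markov's inequality, the set

$$A=\{u\in S\cap T:\ P_u(K\setminus S)\le1/12\}$$

has $\pi(A)\ge x-12Q-\eta$.

Take $u\in A$ and $z\in T$, and put $v=(1-t)u+tz$ and $\gamma=\ell(u)^{1-t}\ell(z)^t$. Then $\ell(v)\ge\gamma$ and $\ell(u)/2\le\gamma\le2\ell(u)$. As $|u-v|\le tD$, Lemma 6.1 gives $\operatorname{vol}(K_u\cap K_v)\ge\ell(u)/6$. At most $\ell(u)/12$ of this volume lies outside $S$, so

$$\ell(v)P_v(S)=\operatorname{vol}(K_v\cap S)\ge\ell(u)/12\ge\gamma/24.$$

Consequently (6.1) applies to $F=\ell\,\mathbf 1_A$, $G=\ell\,\mathbf 1_T$ and

$$H(v)=\begin{cases}\ell(v),&v\in S,\\ 24\,\ell(v)P_v(S),&v\in K\setminus S,\\ 0,&v\notin K.\end{cases}$$

After division by $E$, it reads $x+24Q\ge\pi(A)^{1-t}\pi(T)^t$. Multiplying by $x^t$ and using $\pi(A)\le x\le1$, we get

$$x^{1+t}+24Q\ge\pi(A)\pi(T)\ge\pi(A)-\eta\ge x-12Q-2\eta.\qquad\square$$

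To choose $T$ we use the concentration of the logarithm of a log-concave density, due to Bobkov and Madiman [3]. The scaling argument below is that of Fradelizi, Madiman and Wang [6, Theorem 2.9].

**Lemma 6.3.** *For $0<s\le1/2$ there is a number $b$ such that $\pi(|\ln\ell-b|>r)\le2e^{ns^2-sr}$ for all $r>0$.*

**Proof.** By log-concavity, (6.1) applies with $t=1/2$ to

$$F(u)=\ell\Big(\frac u{1+s}\Big)^{1+s},\qquad G(z)=\ell\Big(\frac z{1-s}\Big)^{1-s},\qquad H=\ell.$$

It gives $E^2\ge(1-s^2)^n\int\ell^{1+s}\int\ell^{1-s}$, that is,

$$\int\ell^s\,d\pi\int\ell^{-s}\,d\pi\le(1-s^2)^{-n}\le e^{2ns^2}.$$

Choose $b$ so that the two integrals $\int e^{\pm s(\ln\ell-b)}\,d\pi$ are equal. Each is then at most $e^{ns^2}$, and Markov's inequality gives the claim. $\square$

### 6.2. Proof of Theorem 4.1

The set $K_u$ contains $u+(\delta/D)(K-u)$, so $\ell(u)\ge\ell_0:=(\delta/D)^n\operatorname{vol}(K)$ for all $u\in K$. Also $E\le\operatorname{vol}(K)^2$. If $\pi(A)=a$, then

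$$P_u(A)\le\frac{\operatorname{vol}(A)}{\ell_0}\le\frac{E\,\pi(A)}{\ell_0^2}\le\Big(\frac D\delta\Big)^{2n}a=\frac12.\qquad\square$$

### 6.3. Proof of Theorem 4.2

Put $N=\sqrt{2n}\,D/\delta$, $\lambda=\ln(1/x)$ and $L=\lambda+\ln N$. Since $N\ge\sqrt2$ and $x\le1/2$, we have $L>1$. Choose

$$s=\frac12\sqrt{\frac L{n+L}},\qquad\frac1t=N+100\sqrt{L(n+L)}.$$

With $b$ from Lemma 6.3, let $T=\{u\in K:|\ln\ell(u)-b|\le1/(3t)\}$. Since $e^{2/3}<2$, this set is admissible in Lemma 6.2, and

$$\eta\le2e^{L/4-100L/6}\le2e^{-16L}.$$

Each of $N$, $n$ and $L$ is at most $e^{2L}$, and $x\ge e^{-L}$. Hence $xt\ge e^{-3L}/201$, and so $\eta\le402e^{-13}xt\le xt\lambda/8$. As $t\lambda\le1$, we also have $1-x^t=1-e^{-t\lambda}\ge t\lambda/2$. Lemma 6.2 now gives

$$\Psi(x)\ge\frac{xt\lambda}{144}.$$

Finally, since $\ln^2N\le N^2\le 2R$ and $n\ln N\lesssim R$,

$$t^{-2}\lesssim N^2+nL+L^2\lesssim R+n\lambda+\lambda^2.$$

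Dividing by $\lambda^2$ proves the theorem. $\square$

### 6.4. Proof of Theorem 4.3

If $x/2\le y\le x\le1/2$, then $1/x\le1/y$ and $\ln(1/y)\le2\ln(1/x)$. By Theorem 4.2, the function

$$h(y)=\frac Cy\Big(\frac R{\ln^2(1/y)}+\frac n{\ln(1/y)}+1\Big)$$

satisfies the hypothesis of Corollary 3.5 for a suitable absolute constant $C$. Take $a$ from Theorem 4.1, and put $\Lambda=\ln(2/a)=\ln4+2n\ln(D/\delta)$, so that $\Lambda\le2nD/\delta$. The substitution $\lambda=\ln(1/y)$ gives

$$m\,d(\rho^m,\pi)\le4+C\int_{\ln2}^\Lambda\Big(\frac R{\lambda^2}+\frac n\lambda+1\Big)d\lambda\lesssim R+n\ln\frac{3nD}\delta+\frac{nD}\delta\lesssim R.\qquad\square$$

## References

[1] Addario-Berry, L. and Roberts, M. I. (2016) Mixing time bounds via bottleneck sequences. arXiv:1610.07874.

[2] Bobkov, S. G. (1999) Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* **27** 1903–1921.

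[3] Bobkov, S. G. and Madiman, M. (2011) Concentration of the information in data with log-concave distributions. *Ann. Probab.* **39** 1528–1543.

[4] Diaconis, P. and Fill, J. A. (1990) Strong stationary times via a new form of duality. *Ann. Probab.* **18** 1483–1522.

[5] Fountoulakis, N. and Reed, B. A. (2007) Faster mixing and small bottlenecks. *Probab. Theory Rel. Fields* **137** 475–486.

[6] Fradelizi, M., Madiman, M. and Wang, L. (2016) Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*, Birkhäuser, pp. 45–60. arXiv:1508.04093.

[7] Gardner, R. J. (2002) The Brunn–Minkowski inequality. *Bull. Amer. Math. Soc.* **39** 355–405.

[8] Jerrum, M. and Sinclair, A. (1988) Conductance and the rapid mixing property for Markov chains: The approximation of the permanent resolved. In *Proc. 20th Annual ACM Symposium on Theory of Computing*, pp. 235–243.

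[9] Kannan, R., Lovász, L. and Montenegro, R. (2006) Blocking conductance and mixing in random walks. *Combin. Probab. Comput.* **15** 541–570.

[10] Kannan, R., Lovász, L. and Simonovits, M. (1997) Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Struct. Alg.* **11** 1–50.

[11] Lee, Y. T. and Vempala, S. S. (2017) Stochastic localization + Stieltjes barrier = tight bound for log-Sobolev. arXiv:1712.01791.

[12] Lovász, L. and Kannan, R. (1999) Faster mixing via average conductance. In *Proc. 31st Annual ACM Symposium on Theory of Computing*, pp. 282–287.

[13] Lovász, L. and Simonovits, M. (1993) Random walks in a convex body and an improved volume algorithm. *Random Struct. Alg.* **4** 359–412.

[14] Montenegro, R. (2006) Duality and evolving set bounds on mixing times. arXiv:math/0607031.

[15] Morris, B. and Peres, Y. (2005) Evolving sets, mixing and heat kernel bounds. *Probab. Theory Rel. Fields* **133** 245–266.
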